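# The integrated empirical identity process: exact rate of Gaussian approximation and applications

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Greenwood statistic, Prokhorov distance, strong approximations, uniform spacings

*MSC 2010:* Primary 60F17; secondary 62G30, 62G10

**Abstract:** For $n$ independent uniform observations, the centered and scaled integral of the empirical identity process is known to converge weakly to a randomly pinned Brownian motion. We determine how close the two processes can be placed in the uniform norm. The smallest error, multiplied by $\sqrt n$, is $\frac12\log^2 n+O(\log n)$ in $L^p$ for each fixed $p\ge1$, and $\frac98\log^2 n-3\log n\log\log n+O(\log n)$ in the Prokhorov sense. These expansions rest on matching upper and lower bounds for the tail of the error, valid down to probabilities of order $n^{-2}$. They also hold for Aly's process of cumulative squared spacings, and they rule out the rate $\log n/\sqrt n$ that has been claimed for it. As an application, we bound the error in the asymptotic level of the associated goodness-of-fit test.

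## 1. INTRODUCTION

The best order at which the uniform empirical process can be approximated by a Brownian bridge has been known since Komlós, Major and Tusnády (1975). Much less is known for the *empirical identity process*, which Bibbona, Pistone and Gasparini (2018) obtained by composing the empirical quantile function with the empirical distribution function. Their main theorem, a functional version of a result of Moran (1947), states that the integral of this process has a Gaussian weak limit after centering and scaling. It gives no rate.

The closest quantitative result is due to Aly (1988), who approximated the cumulative sums of squared spacings with an error $O(\log^2 n/\sqrt n)$ and an unspecified constant. Aly's process is indexed by the rank of the spacing, while the integrated process is indexed by its position. Passing from one to the other by composition costs an error of order about $n^{-1/4}$. The logarithmic approximations for cumulative processes of Merlevède and Rio (2015) and Bashtova and Shashkin (2020) avoid such a loss. However, they need exponential moments, which the square of an exponential variable does not have. For tails of this heavier kind, the theorems we know of give the order of the error but not its constant (Komlós, Major and Tusnády (1976); Cuny, Dedecker and Merlevède (2023)).

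In this paper we find the optimal error in the uniform norm for both processes, with its leading constant and a remainder of order $\log n/\sqrt n$. For the integrated process, the same construction approximates the empirical process at its optimal rate. This yields error bounds for goodness-of-fit tests based on the two processes.

## 2. THE INTEGRATED PROCESS, AND EARLIER ASYMPTOTIC RESULTS

Consider $n$ independent uniform variables on $[0,1]$, with order statistics $U_{n,1}\le\dots\le U_{n,n}$, and put $U_{n,0}=0$, $U_{n,n+1}=1$. Let $\mathbb F_n$ be the empirical distribution function and $\alpha_n(t)=\sqrt n(\mathbb F_n(t)-t)$. Throughout, $\|\cdot\|$ is the uniform norm on $[0,1]$ and

$$N=n+1,\qquad L=\log n,\qquad \xi_i=N(U_{n,i}-U_{n,i-1}),\qquad \xi^*=\max_{i\le N}\xi_i .$$

The *integrated process* and its normalized version are

$$I_n(t)=N\int_0^t\big(u-U_{n,n\mathbb F_n(u)}\big)\,du,\qquad Z_n(t)=2\sqrt N\,\big(I_n(t)-\mathbb F_n(t)\big).$$

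Let $Q_k=\sum_{i\le k}(\xi_i^2-2)$. Integrating over each spacing gives, with $k=n\mathbb F_n(t)$,

$$\sqrt N Z_n(t)=Q_k-\frac{2k}{n}+N^2(t-U_{n,k})^2\ \in\ [\,Q_k-2,\ Q_{k+1}+2\,]. \tag{1}$$

Let $V$ denote a continuous centered Gaussian process with covariance $20\min(s,t)-16st$. One version is $V=2W-4B$, where $W$ is a standard Brownian motion and $B$ is an independent Brownian bridge.

**Theorem 1.** (Bibbona, Pistone and Gasparini 2018, Theorems 4 and 5.) *The process $Z_n$ converges weakly to $V$ in $D(0,1)$. Moreover $P(\|V\|\le b)=\mathcal K(b/5)$ for $b>0$, where $\mathcal K(b)=\sum_{h\in\mathbb Z}(-1)^he^{-2h^2b^2}$.*

The proof of Theorem 1 goes through Aly's process, defined by $E_n(t)=0$ for $t<2/N$ and

$$E_n(t)=N^{-1/2}\Big(\sum_{i\le Nt}\xi_i^2-2Nt\Big),\qquad 2/N\le t\le 1 .$$

Aly (1983) stated that $E_n$ can be approximated by $V$ at the rate $L/\sqrt n$, and Aly (1988) proved the rate $L^2/\sqrt n$. Theorem 3 of Bibbona, Pistone and Gasparini (2018) asserts the faster rate again. We return to this point in Section 3.3.

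## 3. THE EXACT RATE OF APPROXIMATION

From now on $n$ is larger than a suitable absolute constant, and $C$ denotes absolute constants that may change from line to line. We write $X_n=O_*(r_n)$ if for every $A>0$ there is $C_A$ such that $P(|X_n|>C_Ar_n)\le C_An^{-A}$. For a joint construction of the sample and of $V$, put

$$\Delta_n=\sqrt N\,\|Z_n-V\|.$$

### 3.1. A sharp quantitative version of the functional Moran theorem

**Theorem 2.** *For each $n$, one can construct the sample, a standard Brownian motion $W$ and a Brownian bridge $B$ independent of $W$ so that, with $V=2W-4B$,*

$$P\Big(\Delta_n>\tfrac12(L+x)^2+CL\Big)\le Ce^{-x},\qquad 0\le x\le 2L. \tag{2}$$

*For the same construction, $\Delta_n=O_*(L^2)$ and $\sqrt n\,\|\alpha_n-B\|=O_*(L)$.*

The next result shows that only the constants $C$ in (2) could be improved.

**Theorem 3.** *For every joint construction of the sample and of $V$,*

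$$P\Big(\Delta_n\ge\tfrac12(\xi^*)^2-CL\Big)\ge1-Cn^{-3} \tag{3}$$

*and*

$$P\Big(\Delta_n>\tfrac12(L+x)^2-CL\Big)\ge\tfrac14e^{-x},\qquad 0\le x\le2L. \tag{4}$$

Since $\xi^*-L$ converges in law (Darling (1953)), the construction of Theorem 2 satisfies $\Delta_n=\frac12L^2+O_P(L)$.

Both proofs are in the Appendix. The lower bound is the familiar observation that a Brownian path cannot follow a steep rise: over the largest spacing, $\sqrt NZ_n$ gains $(\xi^*)^2$. The difficulty lies in the upper bound. The Gaussian path has to make half of each large rise beforehand and half afterwards, without changing its law. We achieve this by spreading each squared spacing over a window whose length depends on its size. The Brownian motion generated by the small spacings then absorbs the result.

Several ingredients have earlier sources. The dyadic scheme is that of Komlós, Major and Tusnády (1975); see Fang et al. (2026) for a recent combination of random halving with Wasserstein bounds. Replacing summands one at a time in the presence of Gaussian noise follows Zhai (2018). The use of a Poisson clock built from one Brownian coordinate, and hence independent of the others, is adapted from Merlevède and Rio (2015) and Bashtova and Shashkin (2020).

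### 3.2. The distance from the limit process

Let $\pi_n$ be the infimum of the $\varepsilon>0$ such that $P(\|Z_n-V\|>\varepsilon)\le\varepsilon$ for some joint construction. This is the coupling form of the Prokhorov distance for the uniform norm. The Wasserstein distance $\omega_{n,p}$ is the infimum of $(\mathbb E\|Z_n-V\|^p)^{1/p}$ over all joint constructions.

**Corollary 1.** *As $n\to\infty$, with $1\le p<\infty$ fixed,*

$$\sqrt n\,\pi_n=\tfrac98\log^2n-3\log n\log\log n+O(\log n),\qquad \sqrt n\,\omega_{n,p}=\tfrac12\log^2n+O(\log n).$$

### 3.3. The process indexed by ranks

**Theorem 4.** *Replace $Z_n$ by $E_n$ in the definitions of $\Delta_n$, $\pi_n$ and $\omega_{n,p}$. Then there is a construction for which (2) holds and $\Delta_n=O_*(L^2)$. Theorem 3 and Corollary 1 remain true.*

In particular, for every $A$ and every construction, $P(\|E_n-V\|>A\log N/\sqrt N)\to1$. The rate stated in Aly (1983) and in Theorem 3 of Bibbona, Pistone and Gasparini (2018) is therefore not attainable. The latter argument appeals to Zaitsev (1998), whose exponential moment condition fails for squared exponential variables. Theorem 1 is not affected, because the rate of Aly (1988) is enough for its proof.

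## 4. APPLICATION TO GOODNESS-OF-FIT TESTS

Suppose that independent observations have fully specified continuous distribution functions under the null hypothesis, and transform them to uniform variables. The test of Bibbona, Pistone and Gasparini (2018) rejects for large values of $d_n=\|Z_n\|$. Theorem 2 bounds the error in its asymptotic level. It also splits $Z_n$ into $-4\alpha_n$ and a part that is asymptotically independent of $\alpha_n$.

**Corollary 2.** *Under the null hypothesis, uniformly in $a,b>0$,*

$$P(d_n\le b)=\mathcal K(b/5)+O(L^2/\sqrt n),$$

$$P\big(\|\alpha_n\|\le a,\ \|Z_n+4\alpha_n\|\le b\big)=\mathcal K(a)\,P(2\|W\|\le b)+O(L^2/\sqrt n).$$

Thus the Kolmogorov-Smirnov test at asymptotic level $q_1$ can be combined with a test based on $\|Z_n+4\alpha_n\|$ at asymptotic level $q_2$. Rejecting when either test rejects has level $1-(1-q_1)(1-q_2)+O(L^2/\sqrt n)$.

## 5. CONCLUSIONS

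We have turned the functional Moran theorem into a strong approximation whose error in the uniform norm is optimal up to a term of order $\log n/\sqrt n$. For the Skorokhod metric only the upper bounds carry over. The constants in the remainders are not meant for numerical use, and we do not claim that the rate in Corollary 2 is optimal. It remains open whether $(\Delta_n-\frac12L^2)/L$ has a limit law under an optimal construction.

## APPENDIX

Vectors and matrices carry the Euclidean norm $|\cdot|$. The covariance of a process with stationary independent increments means its covariance at time 1. A maximum of polynomially many terms that are $O_*(r_n)$ with the same constants is again $O_*(r_n)$. We use the following known facts.

**(F1)** (Zaitsev (1998), Theorem 1.3.) Let $\zeta_i$ be i.i.d. centered vectors with a fixed law, nonsingular covariance and $\mathbb Ee^{t|\zeta_1|}<\infty$ for some $t>0$. For $m\ge2$ they can be coupled with a Brownian motion $G$ of the same covariance so that
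$$\mathbb E\exp\Big(c\max_{k\le m}\Big|\sum_{i\le k}\zeta_i-G(k)\Big|\Big)\le m^{c'},$$
where $c,c'>0$ depend only on the law. For $m=3n$ the error is thus $O_*(L)$. The same holds on $[0,3n]$ for a compensated compound Poisson process with such increments, since its oscillation over a unit interval has an exponential moment.

**(F2)** (Komlós, Major and Tusnády (1975).) A uniform sample can be coupled with a Brownian bridge $B$ so that $\sqrt n\|\alpha_n-B\|=O_*(L)$.

**(F3)** (Bernstein's inequality.) For a Poisson measure $\Pi$ with intensity $\mu$,
$$\int h\,d(\Pi-\mu)=O_*\Big(\big(L\textstyle\int h^2d\mu\big)^{1/2}+L\sup|h|\Big).$$

**(F4)** For $1\le h\le n$, the largest oscillation of a standard Brownian motion over subintervals of $[0,5n]$ of length $h$ is $O_*(\sqrt{hL})$. Hence $\sqrt N\,W$, $\sqrt N B$ and $\sqrt N\,V$ oscillate by $O_*(L)$ over subintervals of $[0,1]$ of length $O_*(L/n)$.

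**(F5)** (Transfer; Kallenberg (2002), Theorem 6.10.) Given a pair $(X,Y)$ in Borel spaces and $Y'$ distributed as $Y$, there is a function $X'$ of $Y'$ and of a new independent uniform variable such that $(X',Y')$ is distributed as $(X,Y)$. All couplings below are attached in this way.

### Proof of Theorem 2

Four lemmas are needed. Let $\mathcal W_p$ denote the Wasserstein distance between laws on $\mathbb R^3$.

**Appendix Lemma 1** *Let $\Gamma$ be standard normal in $\mathbb R^3$, and let $\epsilon_i$ be independent fair signs, independent of $\Gamma$. For $\sigma>0$, $p\ge1$ and finitely many vectors $v_i$,*
$$\mathcal W_p\Big(\mathrm{Law}\big(\sigma\Gamma+\textstyle\sum\epsilon_iv_i\big),\ \mathcal N\big(0,\sigma^2\mathrm{Id}+\sum v_iv_i^{\top}\big)\Big)\le Cp^{3/2}\sigma^{-3}\sum|v_i|^4 .$$

*Proof.* Let $g$ be a standard normal variable with density $\phi$, and let $\epsilon$ be an independent sign. Solve $\chi'(u)=\tanh(u\chi(u))$ with $\chi(0)=g$. The distribution function $F_u$ of $g+u\epsilon$ satisfies
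$$\partial_uF_u(y)=\tfrac12\big(\phi(y+u)-\phi(y-u)\big)=-\tanh(uy)F_u'(y).$$
So $F_u(\chi(u))$ is constant in $u$, and $\chi(u)$ has the law of $g+u\epsilon$.

Put $h=1+|g|$. For $u\le1$ we have $|\chi(u)|\le h$ and $|\chi(u)-g|\le u^2h/2$, whence $|\tanh(u\chi(u))-ug|\le u^3h^3$. Integrating, and using $|\sqrt{1+u^2}-1-u^2/2|\le u^4/8$, gives
$$|\chi(u)-g\sqrt{1+u^2}|\le u^4h^3 .$$
For $u>1$ this also holds, since the left side is at most $uh$. Moreover $(\mathbb Eh^{3p})^{1/p}\le Cp^{3/2}$.

Applying this along the direction of $v$, with $u=|v|/\sigma$, proves the lemma for one vector. In general, replace the signs by independent normal variables one at a time. The bounds add, because convolution with a common law does not increase $\mathcal W_p$. ∎

**Appendix Lemma 2** *Let $Y$ be a compensated compound Poisson process in $\mathbb R^3$, with rate $\lambda\le1$, covariance $\Sigma$, jump times $\theta_i$ and jumps $|v_i|\le\beta$, where $\beta\ge1$. Let $0<\gamma\le1$ and $L\le T\le n$, and put*
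$$\varepsilon=\beta^4\gamma^{-3}\big(L^{3/2}T^{-1/2}+\sqrt{\lambda TL}\big).$$
*One can construct a Brownian motion $G$ with covariance $\gamma^2\mathrm{Id}$, independent of $Y$, and a Brownian motion $W$ with covariance $\gamma^2\mathrm{Id}+\Sigma$, such that*
$$\sup_{s\le3n}\Big|G(s)+Y(s)-W(s)-\sum_iw_T(s,\theta_i)v_i\Big|=O_*(\varepsilon+\lambda\beta T),$$
*with constants that do not depend on the parameters. The weights $w_T(s,\theta)$ are deterministic and vanish unless $\theta\le T$ or $|\theta-s|\le2T$. They satisfy $|w_T|\le1$, and $|w_T(s,\theta)|\le\frac12$ when $s\ge2T$.*

*Proof. Step 1: a dyadic construction.* Take a Brownian motion $G^\circ$ with covariance $\gamma^2\mathrm{Id}$, independent of $Y$. Choose an integer $m$ with $\tau=2^mT\in[n^3,2n^3)$, so that $m\le5L$. Let $J$ range over $(0,\tau]$ and the intervals of length at least $2T$ obtained from it by repeated halving.

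For a path $u$ with $u(0)=0$, let $u_J$ be its increment over the left half of $J$ minus its increment over the right half. Let $\bar u$ be its linear interpolation on the grid $T\mathbb Z$. The expansion of $\bar u$ in tent functions gives
$$|\bar u(s)|\le\frac s\tau|u(\tau)|+\sum_{J\ni s}|u_J|. \tag{A.1}$$

We go through the levels from coarse to fine. At a given level, let $\mathcal G$ be generated by the unordered list of jump vectors in each interval of that level, the values of $G^\circ$ at the endpoints of these intervals, and the auxiliary variables already used. Given $\mathcal G$, the vectors $G^\circ_J+Y_J$ of this level are independent. Each has the form in Appendix Lemma 1, with $\sigma^2=\gamma^2|J|$, because the jumps fall in the two halves of $J$ independently and with equal probabilities.

Let $\nu_J$ be the number of jumps in $J$, and put $\Lambda_J=\gamma^2|J|\,\mathrm{Id}+\sum_{\theta_i\in J}v_iv_i^\top$. Use Appendix Lemma 1 with $p=L$, and a measurable choice of optimal couplings (Villani (2009), Corollary 5.22). We obtain vectors $\Gamma_J$ that are independent and standard normal given $\mathcal G$, with
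$$\mathbb E\big[\,|G_J^\circ+Y_J-\Lambda_J^{1/2}\Gamma_J|^L\ \big|\ \mathcal G\big]^{1/L}\le CL^{3/2}\gamma^{-3}\beta^4|J|^{-3/2}\nu_J .$$
The vectors built at coarser levels are $\mathcal G$-measurable, so all the $\Gamma_J$ are independent standard normal vectors. By (F3), $\nu_J=O_*(|J|)$. Markov's inequality and a geometric summation give
$$\sup_s\sum_{J\ni s}|G_J^\circ+Y_J-\Lambda_J^{1/2}\Gamma_J|=O_*(\beta^4\gamma^{-3}L^{3/2}T^{-1/2}). \tag{A.2}$$

Now define a process $W^\circ$ on $[0,\tau]$. Take $W^\circ(\tau)$ to be a new independent $\mathcal N(0,\tau(\gamma^2\mathrm{Id}+\Sigma))$ vector, and set
$$W^\circ_J=\big(|J|(\gamma^2\mathrm{Id}+\Sigma)\big)^{1/2}\Gamma_J,\qquad W^\circ-\bar W^\circ=(G^\circ-\bar G^\circ)+(G'-\bar G'),$$
where $G'$ is a new independent Brownian motion with covariance $\Sigma$. The $\Gamma_J$ depend on $G^\circ$ only through $\bar G^\circ$. Hence $W^\circ$ is a Brownian motion with covariance $\gamma^2\mathrm{Id}+\Sigma$.

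*Step 2: the error in the covariances.* Put $\Theta_J=\sum_{\theta_i\in J}v_iv_i^\top-|J|\Sigma$. For symmetric matrices $M,M'\ge c\,\mathrm{Id}$ one has $|M^{1/2}-M'^{1/2}|\le|M-M'|/(2\sqrt c)$. Therefore
$$\sum_{J\ni s}|\Lambda_J^{1/2}\Gamma_J-W_J^\circ|\le\gamma^{-1}\Big(\sum_{J\ni s}\frac{|\Theta_J|^2}{|J|}\Big)^{1/2}\Big(\sum_{J\ni s}|\Gamma_J|^2\Big)^{1/2}.$$
The last sum is chi-square with $3m$ degrees of freedom, so it is $O_*(L)$.

For the other sum, fix a matrix entry $(a,b)$ and a unit vector $(c_J)_{J\ni s}\in\mathbb R^m$. Then $\sum c_J|J|^{-1/2}\Theta_J^{ab}$ is the compensated Poisson integral of $h(\theta)v^av^b$, where $h=\sum c_J|J|^{-1/2}1_J$. The intervals are nested with doubling lengths, so $\sup|h|\le CT^{-1/2}$ and
$$\int h^2=\sum_{k,l}c_kc_l2^{-|k-l|/2}\le C.$$
By (F3) the integral is $O_*(\beta^2(\sqrt{\lambda L}+LT^{-1/2}))$. The norm of a vector in $\mathbb R^m$ is at most twice its largest scalar product with the points of a $\frac12$-net of the unit sphere. Such a net needs at most $5^m\le n^9$ points. There are at most $n^3$ chains of intervals, and $T\ge L$. Consequently
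$$\sup_s\sum_{J\ni s}|\Lambda_J^{1/2}\Gamma_J-W_J^\circ|=O_*\big(\beta^2\gamma^{-1}(L\sqrt\lambda+L^{3/2}T^{-1/2})\big)=O_*(\varepsilon). \tag{A.3}$$

Apply (A.1) to $G^\circ+Y-W^\circ$. For $s\le4n$ its first term is $O_*(n\tau^{-1}\beta\sqrt{\tau L})=O_*(\varepsilon)$, by (F3). Also $G'-\bar G'=O_*(\beta\sqrt{\lambda TL})$ on $[0,4n]$, by (F4). Together with (A.2) and (A.3), this proves
$$\sup_{s\le4n}|G^\circ(s)+\bar Y(s)-W^\circ(s)|=O_*(\varepsilon). \tag{A.4}$$

*Step 3: centering the jumps.* Define
$$\Phi u(s)=\tfrac12\big[u(s+T)-u(T)+u((s-T)^+)\big].$$
Take new independent standard Brownian motions $\Omega_1,\Omega_2$ in $\mathbb R^3$, and let
$$\Xi(s)=\tfrac12\big[\Omega_1(s+T)-\Omega_1(T)-\Omega_1((s-T)^+)\big]+2^{-1/2}\Omega_2(s\wedge T).$$
If $\Omega$ is a standard Brownian motion independent of $(\Omega_1,\Omega_2)$, then $\Phi\Omega+\Xi$ is a standard Brownian motion. Indeed, with the independent Brownian motions $\Omega_\pm=(\Omega\pm\Omega_1)/\sqrt2$, it equals
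$$2^{-1/2}\big[\Omega_+(s+T)-\Omega_+(T)\big]+2^{-1/2}\big[\Omega_-((s-T)^+)+\Omega_2(s\wedge T)\big],$$
and the two brackets are independent standard Brownian motions. Thus
$$G=\Phi G^\circ+\gamma\,\Xi,\qquad W=\Phi W^\circ+(\gamma^2\mathrm{Id}+\Sigma)^{1/2}\,\Xi$$
have the required laws on $[0,3n]$, and $G$ is independent of $Y$. We extend $W$ by independent increments.

By (F4), $\Xi=O_*(\sqrt{TL})$ on $[0,3n]$. Also $|(\gamma^2\mathrm{Id}+\Sigma)^{1/2}-\gamma\,\mathrm{Id}|\le\beta\sqrt\lambda$. Hence (A.4) gives $G+\Phi\bar Y-W=O_*(\varepsilon)$ on $[0,3n]$.

It remains to compute $Y-\Phi\bar Y$. The drift contributes at most $\lambda\beta T$. A jump at $\theta\in(kT,(k+1)T]$ enters $\bar Y$ through the ramp $\rho_k(s)=\min\{1,(s/T-k)^+\}$, so its weight is
$$w_T(s,\theta)=1_{\{s\ge\theta\}}-\Phi\rho_k(s).$$
For $k\ge1$ we have $\Phi\rho_k=\frac12(\rho_{k-1}+\rho_{k+1})$. This function is $0$ before $(k-1)T$, is $\frac12$ on $[kT,(k+1)T]$, and is $1$ after $(k+2)T$. For $k=0$ we have $\Phi\rho_0=\frac12\rho_1$. The stated properties of $w_T$ follow. ∎

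From now on, $\theta_1<\theta_2<\dots$ are the points of a Poisson process of unit rate, with independent standard exponential marks $\eta_i$, and $S_k=\eta_1+\dots+\eta_k$. Put
$$r(y)=y^2-4y+2,\qquad f(y)=\big(1,\ y-1,\ \tfrac12r(y)\big),\qquad X(s)=\sum_{\theta_i\le s}f(\eta_i)-(s,0,0).$$
The coordinates of $f$ are orthonormal for the exponential law, so $X$ is centered with identity covariance. For $y\ge1$ we have $|r(y)|\le y^2$ and $|f(y)|^2\le y^2+y^4/4$.

**Appendix Lemma 3** *One can construct $X$, a standard Brownian motion $(W_1,W_2,W_3)$ and a random variable $H\ge0$ such that, uniformly on $[0,3n]$,*
$$X_1-W_1=O_*(L),\qquad X_2-W_2=O_*(L),\qquad 2|X_3-W_3|\le H+O_*(L).$$
*Moreover $H=O_*(L^2)$, and $P(H>\frac12(L+x)^2+CL)\le Ce^{-x}$ for $0\le x\le2L$.*

*Proof. Step 1: the construction.* Let $j_n=\lceil L^2\rceil$. For $1\le j\le j_n$, let $Y^{(j)}$ be the compensated part of $X$ coming from marks in $(j-1,j]$. Let $Y^{(\infty)}$ come from the marks above $j_n$. Their covariances $\Sigma_j$ add up to the identity. The matrix $\Sigma_1$ is positive definite; call $\kappa$ its smallest eigenvalue.

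Independently for each $2\le j\le j_n$, apply Appendix Lemma 2 to $Y^{(j)}$, with
$$\beta=j^2,\qquad \gamma^2=\kappa j^{-2},\qquad T=T_j=Lj^{26},\qquad \lambda\le e^{1-j}.$$
This produces $G^{(j)}$ and $W^{(j)}$, with an error bound
$$\varepsilon+\lambda\beta T\le CL\big(j^{-2}+j^{24}e^{-j/2}+j^{28}e^{-j}\big)\le CLj^{-2}.$$

Let $G^{(0)}$ be an independent Brownian motion with covariance $\Sigma_1-\kappa\sum_{j=2}^{j_n}j^{-2}\,\mathrm{Id}\ge0$. Then $G=G^{(0)}+\sum_jG^{(j)}$ has covariance $\Sigma_1$ and is independent of $(Y^{(j)})_{2\le j\le j_n}$. By (F1) and (F5), construct $Y^{(1)}$ from $G$ so that $Y^{(1)}-G=O_*(L)$ on $[0,3n]$.

Finally, take $Y^{(\infty)}$ and a Brownian motion $W^{(\infty)}$ with covariance $\Sigma_\infty$, independent of each other and of the rest. Both are $O_*(1)$ on $[0,3n]$, since marks above $j_n$ have rate at most $e^{-L^2}$.

The parts of $X$ are independent, as they should be, and $W=G^{(0)}+\sum_jW^{(j)}+W^{(\infty)}$ is a standard Brownian motion. Summing the errors over $j$ gives, uniformly on $[0,3n]$,
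$$X(s)-W(s)=\sum_{i:\,1<\eta_i\le j_n}w_{T_{\lceil\eta_i\rceil}}(s,\theta_i)f(\eta_i)+O_*(L). \tag{A.5}$$

*Step 2: reduction to windows.* For $s\in[k,k+1]$, the sum in (A.5) involves only the points $(\theta_i,\eta_i)$ in
$$\mathcal A_k=\big\{(\theta,y):\ 1<y\le j_n,\ \min(\theta,|\theta-k|)\le3T_{\lceil y\rceil}\big\}.$$
The marks in $\mathcal A_k$ form a Poisson process with intensity at most $CLy^{26}e^{-y}\,dy$. Hence $\mathbb E\exp(\frac12\sum_{\mathcal A_k}\eta_i)\le e^{CL}$, and so $\sum_{\mathcal A_k}\eta_i=O_*(L)$. This settles the first two coordinates.

Put $H_k=\sum_{\mathcal A_k}\eta_i^2$ and $k_0=\lceil2T_{j_n}\rceil\le CL^{53}$. By the bounds on the weights, the inequality for the third coordinate holds with
$$H=\max\Big\{\max_{k<k_0}H_k,\ \tfrac12\max_{k\le3n}H_k\Big\}.$$
Since $H_k\le(\sum_{\mathcal A_k}\eta_i)^2$, we have $H=O_*(L^2)$.

*Step 3: the tail of $H$.* Let $H_k(u)$ be the part of $H_k$ coming from marks at most $u$. Let $\mu_k(u)\le CLu^{26}e^{-u}$ be the expected number of marks above $u\ge1$ in $\mathcal A_k$.

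Take $L/2\le z\le3L$ and $z'=z-60\log L$. Using $e^t-1\le te^t$,
$$\log\mathbb Ee^{H_k(z')/z}\le C\int_1^{z'}y^{28}e^{-y(z-y)/z}\,dy\le C.$$
The last bound holds because the exponential is at most $e^{-y/2}$ for $y\le z/2$, and at most $L^{-30}$ for $z/2\le y\le z'$. Thus
$$P\big(H_k(z')>z^2\big)\le Ce^{-z},\qquad \mu_k(z')\le CL^{87}e^{-z}. \tag{A.6}$$
In the same way, $\log\mathbb E\exp\big(H_k(\sqrt L)/(2\sqrt L)\big)\le C\sqrt L$. So, for a large enough absolute constant $C_1$,
$$P(H_k>C_1L)\le e^{-\sqrt L}+\mu_k(\sqrt L)\le CL^{14}e^{-\sqrt L}. \tag{A.7}$$

Fix $0\le x\le2L$. First take $z=(L+x)/\sqrt2$, which is at least $x+L/10$. By (A.6),
$$P\Big(\max_{k<k_0}H_k>\tfrac12(L+x)^2\Big)\le CL^{140}e^{-z}\le Ce^{-x}.$$

Next take $z=L+x$. All the windows $\mathcal A_k$ with $k\le3n$ lie in $\{\theta\le4n\}$. If $H_k>z^2+C_1L$ for one of them, then one of the following events occurs.

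- Some point with $\theta_i\le4n$ has a mark above $z$. This has probability at most $4ne^{-z}=4e^{-x}$.
- For some $k\le3n$, $H_k(z')>z^2$. By (A.6), this has probability at most $Ce^{-x}$.
- Some $\mathcal A_k$ contains a point with mark above $z'$, and its other points contribute more than $C_1L$ to $H_k$. By the Mecke formula for Poisson processes, (A.6) and (A.7), this has probability at most
$$\sum_{k\le3n}\mu_k(z')\,P(H_k>C_1L)\le CL^{101}e^{-\sqrt L}e^{-x}\le Ce^{-x}.$$

This proves the tail bound. ∎

**Appendix Lemma 4** *Let $(\tilde\theta_i,\tilde\eta_i)$ be a second marked Poisson process of the same law, with associated $\tilde X$ and $\tilde S$. If $X_1-\tilde X_1=O_*(L)$ uniformly on $[0,3n]$, then $\max_{k\le N}|\theta_k-\tilde\theta_k|=O_*(L)$. If the same also holds for $X_2-\tilde X_2$, then $\max_{k\le N}|S_k-\tilde S_k|=O_*(L)$.*

*Proof.* We have $\theta_N\le3n$ outside an exponentially small probability. Define $l$ by $\tilde\theta_l\le\theta_k<\tilde\theta_{l+1}$, with $\tilde\theta_0=0$. Then
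$$l-k=(\tilde X_1-X_1)(\theta_k),\qquad \tilde S_l-S_k=(\tilde X_1+\tilde X_2-X_1-X_2)(\theta_k).$$
Among the first $2n$ gaps or marks, any $O_*(L)$ consecutive ones add up to $O_*(L)$. Both claims follow. ∎

*Proof of Theorem 2.* Start from Appendix Lemma 3 and set $U_{n,k}=S_k/S_N$. These are uniform order statistics, and a random permutation turns them into a sample. Put $R_k=\sum_{i\le k}r(\eta_i)=2X_3(\theta_k)$. All the estimates below are uniform in $0\le k\le N$.

*Step 1: a first independent clock.* By (F5), construct $(\tilde\theta_i,\tilde\eta_i)$ from $(W_1,W_2)$, with the same joint law with $(W_1,W_2)$ as $(\theta_i,\eta_i)$ has. This copy is independent of $W_3$. Both $(X_1,X_2)$ and $(\tilde X_1,\tilde X_2)$ are within $O_*(L)$ of $(W_1,W_2)$, so Appendix Lemma 4 applies. With $\tilde R_k=W_3(\tilde\theta_k)$, it gives, together with (F4),
$$S_k-\tilde S_k=O_*(L),\qquad |R_k-2\tilde R_k|\le H+O_*(L). \tag{A.8}$$
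The increments of $\tilde R$ are i.i.d. Laplace variables with variance 1, independent of $\tilde S$.

*Step 2: from ranks to positions.* Let $\tilde K(s)$ count the $k\ge1$ with $\tilde S_k\le s$. Then $(\tilde K(s)-s,\tilde R_{\tilde K(s)})$ is a compensated compound Poisson process with identity covariance and exponential moments. By (F1), it is within $O_*(L)$ of a standard planar Brownian motion $(W_4,W_5)$ on $[0,3n]$.

By (F5), construct $\hat S$ from $W_4$, with the same joint law with $W_4$ as $\tilde S$ has. Then $\hat S$ is independent of $W_5$. The first part of Appendix Lemma 4, applied to these two Poisson processes, and (F4) give
$$\tilde S_k-\hat S_k=O_*(L),\qquad \tilde R_k=W_5(\hat S_k)+O_*(L). \tag{A.9}$$

*Step 3: the limit process.* Put $\hat U_k=\hat S_k/\hat S_N$ and $W(t)=\hat S_N^{-1/2}W_5(t\hat S_N)$. Given $\hat S$, the process $W$ is a standard Brownian motion, so it is independent of $\hat S$. By (F2) and (F5), construct a bridge $B$ from the uniform order statistics $\hat U_k$. Then $B$ is independent of $W$, and
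$$k-n\hat U_k=\sqrt nB(\hat U_k)+O_*(L).$$

By (A.8) and (A.9), $U_{n,k}-\hat U_k=O_*(L/n)$. Also $\hat S_N^{1/2}-\sqrt N$, $\|W\|$ and $\|B\|$ are all $O_*(\sqrt L)$. Using (F4), we obtain
$$k-NU_{n,k}=\sqrt NB(U_{n,k})+O_*(L),\qquad |R_k-2\sqrt NW(U_{n,k})|\le H+O_*(L). \tag{A.10}$$
Since $\xi^*=O_*(L)$, the first relation and (F4) yield $\sqrt n\|\alpha_n-B\|=O_*(L)$.

*Step 4: conclusion.* Write $\xi_i=(1+\delta)\eta_i$, where $\delta=N/S_N-1=O_*(\sqrt{L/n})$. Then
$$r(\xi_i)-r(\eta_i)=2\delta(\eta_i^2-2\eta_i)+\delta^2\eta_i^2 .$$
The variables $\eta_i^2-2\eta_i$ are centered. Truncating the $\eta_i$ at a large multiple of $L$ and using Bernstein's inequality shows that their partial sums are $O_*(\sqrt{nL})$. In particular $\sum_{i\le N}\eta_i^2=O_*(n)$. Since $y^2-2=4(y-1)+r(y)$, it follows that
$$Q_k=4(NU_{n,k}-k)+R_k+O_*(L). \tag{A.11}$$

With $V=2W-4B$, relations (A.10) and (A.11) give $|Q_k-\sqrt NV(U_{n,k})|\le H+O_*(L)$. By (F4), $\sqrt NV$ oscillates by $O_*(L)$ over each spacing. Hence (1) yields
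$$\Delta_n\le H+O_*(L).$$
The theorem follows from the bounds on $H$ in Appendix Lemma 3, since $n^{-2}\le e^{-x}$ for $x\le2L$. ∎

### Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By (1), $\sqrt NZ_n$ increases by $(\xi^*)^2$ between the left endpoint of the largest spacing and the left limit at its right endpoint. We have $\xi^*=O_*(L)$, so by (F4) the process $\sqrt NV$ changes by $O_*(L)$ over that spacing. These two bounds concern only the marginal laws, so they hold for every construction. The triangle inequality gives $2\Delta_n\ge(\xi^*)^2-O_*(L)$, which implies (3).

Let $y=L+x$ and $q=P(\xi_1>y)=(1-y/N)^n$. Then $Nq=e^{-x}(1+o(1))$, uniformly in $0\le x\le2L$. Moreover
$$P(\xi_1>y,\ \xi_2>y)=(1-2y/N)^n\le q^2.$$
Bonferroni's inequality gives $P(\xi^*>y)\ge Nq(1-Nq/2)\ge e^{-x}/3$. Subtracting the probability $Cn^{-3}$ from (3) proves (4). ∎

*Proof of Theorem 4.* The process $\sqrt NE_n$ jumps by $\xi_i^2$ at $i/N$ for $i\ge3$, and by $\xi_1^2+\xi_2^2-4$ at $2/N$. Since $V$ is continuous, $2\Delta_n\ge(\xi^*)^2-4$. Then (3) holds, and (4) follows as above.

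For the upper bound, keep Step 1 of the proof of Theorem 2. Apply (F1) to the i.i.d. vectors $(\tilde\eta_k-1,\tilde R_k-\tilde R_{k-1})$, obtaining independent standard Brownian motions $W_6,W_7$. The process
$$V(t)=N^{-1/2}\big[2W_7(Nt)+4\big(W_6(Nt)-tW_6(N)\big)\big]$$
has the required law. We have the identity
$$NU_{n,k}-k=(1+\delta)\Big[(S_k-k)-\frac kN(S_N-N)\Big],$$
in which $\delta$ times the bracket is $O_*(L)$. So (A.8) and (A.11) give $|Q_k-\sqrt NV(k/N)|\le H+O_*(L)$.

For $t\ge2/N$ we have $|\sqrt NE_n(t)-Q_{\lfloor Nt\rfloor}|\le2$, while for $t<2/N$ we have $\sqrt NV(t)=O_*(L)$. By (F4), $\Delta_n\le H+O_*(L)$, and we conclude as before. The proof of Corollary 1 below applies to $E_n$ without change. ∎

### Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $x_\pm=\frac12L-2\log L\pm c$, for a large constant $c$, and put
$$\varepsilon_\pm=N^{-1/2}\Big(\tfrac12(L+x_\pm)^2\pm CL\Big),$$
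with $C$ taken from (2) and (4) respectively. Then
$$\sqrt n\,\varepsilon_\pm=\tfrac98L^2-3L\log L+O(L),\qquad e^{-x_\pm}=e^{\mp c}L^2/\sqrt n .$$
For $c$ large enough, $Ce^{-x_+}\le\varepsilon_+$ and $\frac14e^{-x_-}>\varepsilon_-$. By (2) and (4), $\varepsilon_-\le\pi_n\le\varepsilon_+$.

For the Wasserstein distance, use the construction of Theorem 2 and let $\zeta=(\Delta_n-\frac12L^2-CL)^+$. By (2), $P(\zeta>2Lx)\le Ce^{-x}$ for $0\le x\le2L$. So $\min(\zeta,4L^2)$ has $L^p$ norm $O(L)$, and $P(\zeta>4L^2)\le Cn^{-2}$.

From $\Delta_n=O_*(L^2)$ and the crude bound $\Delta_n\le2N^2+\sqrt N\|V\|$, we get $\mathbb E\Delta_n^{2p}=O(L^{4p})$. By the Cauchy-Schwarz inequality, $\mathbb E[\zeta^p;\zeta>4L^2]\to0$. This proves the upper bound.

For the lower bound, recall that $\mathbb E\xi^*=\sum_{k=1}^N1/k\ge L$ and $\xi^*\le N$. Then (3) and Jensen's inequality give $\mathbb E\Delta_n\ge\frac12L^2-CL$ for every construction. ∎

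*Proof of Corollary 2.* By Theorem 2, outside an event of probability $C/n$, the statistics $d_n$, $\|\alpha_n\|$ and $\|Z_n+4\alpha_n\|$ are within $CL^2/\sqrt n$ of $\|V\|$, $\|B\|$ and $2\|W\|$ respectively. These three variables have bounded densities, and the last two are independent. The distribution function of $\|B\|$ is $\mathcal K$, and that of $\|V\|$ is given in Theorem 1. Both claims follow. ∎
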